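# A Short Proof of the Robustness of the Normalized Random Block Coordinate Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— Turan, Uribe, Wai and Alizadeh showed that the normalized random block coordinate method (NRBCM) reaches an $\mathcal O(1/\sqrt T)$-stationary point of a smooth non-convex function when each partial gradient is corrupted with probability less than $1/2$. We prove their theorem, with the same hypotheses, parameters and constant, from two estimates on the inner product of the gradient with the step. The first involves no probability and the second involves no smoothness. No auxiliary lemma or parameter optimization is needed. We also give a short proof of their second theorem, on gradient dominated functions, by showing that its hypotheses force the function to be constant.**

## I. INTRODUCTION

A block coordinate method changes one group of variables at a time, using the partial gradient for that group. An adversary who occasionally replaces this vector can move the iterate arbitrarily far. Normalization removes that power, because a false step can then undo at most the first-order progress of a true one. Turan et al. [1] turned this observation into a convergence guarantee for non-convex functions, which is their main theorem.

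Their proof imports a block descent lemma and splits the update with a corruption indicator. It then derives a recursion for the expected cost, minimizes the resulting bound over a step size, and minimizes again over the sampling distribution using a Lagrangian.

Our proof estimates a single sum from both sides:
$$\sum_{t=0}^{T-1}\langle\nabla f(x_t),\,x_t-x_{t+1}\rangle .$$
This is a Riemann sum for the total decrease of $f$, and on every trajectory it is at most twice the initial gap. In expectation, each term is at least a fixed multiple of the gradient norm. These two facts give the theorem.

This note contains the following:

- We give a self-contained proof of [1, Theorem 1] that consists of two chains of inequalities, (7) and (8).
- We prove [1, Theorem 2] without analyzing the algorithm, by showing that only constant functions satisfy its assumptions.
- We show by a one-dimensional example that the constant in the main theorem is asymptotically attained at every corruption probability below $1/2$.

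**Related work:** We know of no earlier proof of the main theorem other than the one in [1]. Our argument draws on (1) analyses of normalized and sign methods, (2) first-order estimates along a trajectory, and (3) results on gradient domination.

1) *Normalized and sign methods:* Bounding a corrupted step by the Cauchy–Schwarz inequality is the idea of [1] and its predecessor [2]. Sign errors are accounted for in a similar way by Bernstein et al. [3]. The factor $1-2p$ appears in the work of Safaryan and Richtárik [4], who treat simultaneous updates of all coordinates under a separable quadratic upper bound. We use this idea in (8).

2) *First-order estimates:* The integral estimate in (7) is the classical calculation behind the block descent lemma [5], [6], and we carry it out in full. Cutkosky, Mehta and Orabona [7] also write the total decrease as a sum of line integrals before taking expectations. These ingredients are not new. Our contribution to the main theorem is a shorter route from them to the result.

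3) *Gradient domination:* Masiha, Kiyavash and Thiran [8, Theorem 2.1] use the gradient flow to show that a function with a globally Lipschitz gradient is constant if it satisfies a global domination inequality of exponent $\alpha\in[1,2)$. We obtain their conclusion for $\alpha=1$ under the weaker assumption of block smoothness, without a differential equation.

**Paper Organization:** Section II fixes the model. Section III proves the main theorem and states the second one, whose proof is in Appendix A. Section IV examines tightness.

**Notations.** Norms and inner products are Euclidean, and $[q]=\{1,\dots,q\}$. Sums over $i$ range over $[q]$, and sums over $t$ range from $0$ to $T-1$.

## II. PROBLEM SETUP

Let $f:\mathbb R^d\to\mathbb R$ be continuously differentiable and attain its minimum
$$f^\star=\min_{x\in\mathbb R^d}f(x).\tag{1}$$
Split the identity matrix into column blocks $I=[U_1\cdots U_q]$ with $U_i\in\mathbb R^{d\times d_i}$, and write $\nabla_i f=U_i^T\nabla f$.

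At iteration $t$, given the past, block $i_t=i$ is drawn with probability $\phi_i$. Given the past and $i_t=i$, the feedback is
$$h_t=\begin{cases}\nabla_i f(x_t)&\text{with probability }1-p_i,\\ U_i^Tb_t&\text{with probability }p_i.\end{cases}\tag{2}$$
The vector $b_t$ is unrestricted and may depend on everything that has happened so far.

## III. ROBUSTNESS OF THE NRBCM

The method of [1] is the following.

---

**Algorithm 1** NRBCM

**Input:** $x_0\in\mathbb R^d$, a horizon $T\ge1$, probabilities $\phi_i$ and step sizes $\gamma_{i,t}$.

For $t=0,\dots,T-1$:

1. Draw $i_t$ and obtain $h_t$ from (2).
2. Set $x_{t+1}=x_t-v_t$, where $v_t=\gamma_{i_t,t}\,U_{i_t}h_t/\|h_t\|$ if $h_t\ne0$, and $v_t=0$ otherwise.

---

The iterates $x_0,\dots,x_T$ stay in a deterministic bounded set, so all expectations below are finite.

**Assumption 1.** *There are constants $L_i>0$ such that, for all $i\in[q]$, $x\in\mathbb R^d$ and $h\in\mathbb R^{d_i}$,*
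$$\|\nabla_i f(x+U_ih)-\nabla_i f(x)\|\le L_i\|h\|.\tag{3}$$

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold, let $f_{lb}\le f^\star$, and let $p_i\le\bar p_i<1/2$ for every $i$. Put*
$$\Delta=f(x_0)-f_{lb},\qquad \eta=\sqrt{\frac{2\Delta}{T}},\qquad S=\sum_i\frac{\sqrt{L_i}}{1-2\bar p_i}.\tag{4}$$
*If Algorithm 1 is run with*
$$\phi_i=\frac{\sqrt{L_i}}{(1-2\bar p_i)S},\qquad \gamma_{i,t}=\gamma_i=\frac{\eta}{\sqrt{L_i}},\tag{5}$$
*then*
$$\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\le\eta S=\sqrt{\frac{2(f(x_0)-f_{lb})}{T}}\;\sum_i\frac{\sqrt{L_i}}{1-2\bar p_i}.\tag{6}$$

*Proof:* If $\Delta=0$, the method stays at a minimizer, so assume $\Delta>0$. Let $W_t=\langle\nabla f(x_t),v_t\rangle$.

The step $v_t$ lies in block $i_t$, and $L_{i_t}\|v_t\|^2\le\eta^2$. Hence, by (3), every trajectory satisfies
$$\Delta\ge f(x_0)-f(x_T)=\sum_t\int_0^1\langle\nabla f(x_t-sv_t),v_t\rangle\,ds\ \ge\ \sum_t\int_0^1(W_t-s\eta^2)\,ds=\sum_tW_t-\Delta.\tag{7}$$

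Given $x_t$ and $i_t=i$, the variable $W_t$ lies between $\pm\gamma_i\|\nabla_i f(x_t)\|$ by Cauchy–Schwarz. It equals the upper endpoint whenever the feedback is uncorrupted, which has probability at least $1-\bar p_i$. Therefore
$$\mathbb E[W_t\mid x_t]\ \ge\ \sum_i\phi_i(1-2\bar p_i)\gamma_i\|\nabla_i f(x_t)\|=\frac\eta S\sum_i\|\nabla_i f(x_t)\|\ \ge\ \frac\eta S\|\nabla f(x_t)\|.\tag{8}$$

Together, (7) and (8) give $\frac\eta S\sum_t\mathbb E\|\nabla f(x_t)\|\le2\Delta=T\eta^2$, which is (6). ∎

These two chains replace Lemma 1 and equations (12)–(28) of [1]. The saving has three sources:

- Smoothness and randomness are separated. The bound $\sum_tW_t\le2\Delta$ holds even if every step is corrupted, so no recursion for the expected cost is formed.
- The adversary enters only through the range of the scalar $W_t$. The update is never split into true and false directions, and zero feedback needs no separate treatment.
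- The parameters enter only through $L_i\gamma_i^2=\eta^2$ and $\phi_i(1-2\bar p_i)\gamma_i=\eta/S$, so nothing has to be optimized.

The two minimizations in [1] also show that (5) is the best choice for the more general bound [1, Eq. (22)], which uses step sizes $\gamma/(\phi_i(1-2\bar p_i))$. This fact is not part of Theorem 1, but it too takes one line. Let $\Delta>0$ and $w_i=\sqrt{L_i}/(1-2\bar p_i)$. For any $\gamma>0$ and any positive probabilities $\phi_i$, that bound is
$$\frac{\Delta}{\gamma T}+\sum_i\frac{\gamma w_i^2}{2\phi_i}=\eta S+\sum_i\frac{(\eta\phi_i-\gamma w_i)^2}{2\gamma\phi_i}.\tag{9}$$
It is smallest exactly when $\phi_i=w_i/S$ and $\gamma=\eta/S$, which gives (5).

The second theorem of [1] adds a gradient domination condition.

**Assumption 2.** *For some $\mu>0$ and all $x\in\mathbb R^d$,*
$$\|\nabla f(x)\|\ge\mu\,(f(x)-f^\star).\tag{10}$$

**Theorem 2** ([1, Theorem 2]). *Let Assumptions 1 and 2 hold, let $p_i\le\bar p_i<1/2$ for every $i$, and take $S$ and $\phi_i$ from (4) and (5).*

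*1) With $\gamma_{i,t}=\gamma/(\phi_i(1-2\bar p_i))$ and $0<\gamma<1/\mu$,*
$$\mathbb E[f(x_T)-f^\star]\le(f(x_0)-f^\star)(1-\gamma\mu)^T+\frac{\gamma S}{2\mu}.\tag{11}$$

*2) With $\gamma_{i,t}=1/(\phi_i(1-2\bar p_i)\mu(t+1))$,*
$$\mathbb E[f(x_T)-f^\star]\le\frac{1+\log T}{2\mu^2T}\,S,\tag{12}$$
*and $f(x_t)\to f^\star$ almost surely.*

Appendix A shows that the two assumptions imply $f\equiv f^\star$. The theorem therefore holds for a degenerate reason, and neither the recursions nor the Robbins–Siegmund theorem used in [1] are needed. The logarithmic barrier and the exponential function offered there as examples do not satisfy Assumption 1.

Our argument covers (11) and (12) exactly as printed in [1]. The derivation given there leads to the factor $\sum_iw_i^2/\phi_i=S^2$ in place of $S$.

## IV. TIGHTNESS STUDY

The following example, which is not needed for the proofs, shows that the constant produced by (7) and (8) cannot be lowered in general.

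Take $q=d=1$, $f(x)=x^2/2$, $L_1=1$, $f_{lb}=0$ and a fixed $p_1=\bar p_1=p<1/2$. Let $x_0=\sqrt T$, where $T$ is not a perfect square, and let $b_t=-x_t$. Then $\eta=1$, no iterate is zero, and every step has length one. All inequalities in (7) and (8) are equalities, except for the first one in (7). Consequently
$$\frac1T\sum_t\mathbb E|f'(x_t)|=\eta S\left(1-\frac{\mathbb E[x_T^2]}{2T}\right).\tag{13}$$

Since $p<1/2$, we can fix $\rho>1$ with $\kappa=p\rho+(1-p)/\rho<1$. A corrupted step changes $|x_t|$ to $|x_t|+1$, and an uncorrupted step changes it to $\big||x_t|-1\big|$. Thus $\mathbb E[\rho^{|x_{t+1}|}\mid x_t]\le\kappa\rho^{|x_t|}+\rho$, and
$$\mathbb E[\rho^{|x_T|}]\le\kappa^T\rho^{\sqrt T}+\frac{\rho}{1-\kappa}.$$
The right side is bounded in $T$, so $\mathbb E[x_T^2]$ is bounded as well. By (13), the ratio of the two sides of (6) is $1-\mathcal O(1/T)$.

## V. CONCLUSIONS

The main guarantee for the NRBCM follows from a deterministic upper bound on a Riemann sum and a lower bound on the mean of each of its terms. The resulting constant is asymptotically sharp for a single block. The faster rates in [1] hold under hypotheses that admit only constant functions, so a nontrivial version of them must weaken either the smoothness or the global domination condition.

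## REFERENCES

[1] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "On robustness of the normalized random block coordinate method for non-convex optimization," in *60th IEEE Conference on Decision and Control*, 2021, doi:10.1109/CDC45484.2021.9682846.

[2] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "On robustness of the normalized subgradient method with randomly corrupted subgradients," *arXiv:2009.13725*, 2020.

[3] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," *arXiv:1802.04434*, 2018.

[4] M. Safaryan and P. Richtárik, "Stochastic sign descent methods: New algorithms and better theory," *arXiv:1905.12938*, 2019.

[5] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM Journal on Optimization*, vol. 22, no. 2, pp. 341–362, 2012.

[6] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM Journal on Optimization*, vol. 23, no. 4, pp. 2037–2060, 2013.

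[7] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *arXiv:2302.03775*, 2023.

[8] S. Masiha, N. Kiyavash, and P. Thiran, "Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions," *arXiv:2606.28278*, 2026.

## APPENDIX

### A. Proof of Theorem 2

Let $u\ge0$ be any continuously differentiable function satisfying (3). With $v=U_i\nabla_iu(x)/L_i$,
$$u(x)\ge u(x)-u(x-v)=\int_0^1\langle\nabla u(x-sv),v\rangle\,ds\ge\int_0^1(1-s)\frac{\|\nabla_iu(x)\|^2}{L_i}\,ds=\frac{\|\nabla_iu(x)\|^2}{2L_i}.$$
This is the standard estimate for one block gradient step [5]. Multiplying by $2L_i$ and summing over $i$ gives
$$\|\nabla u\|^2\le2Lu,\qquad L=\sum_iL_i.\tag{14}$$

We apply (14) twice. For $u=g:=f-f^\star$, it combines with (10) to give $\mu^2g^2\le2Lg$, so $M=\sup g$ is finite. The function $u=M-g$ is then nonnegative and also satisfies (3), so
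$$\mu^2g^2\le\|\nabla g\|^2\le2L(M-g).$$
Along a sequence of points with $g\to M$, this yields $M=0$.

Hence $f\equiv f^\star$. The left sides of (11) and (12) vanish, their right sides are nonnegative, and $f(x_t)=f^\star$ for every $t$. ∎

This conclusion is not a special case of [8, Theorem 2.1], because Assumption 1 does not imply a Lipschitz gradient. A classical example is $yz\log(y^2+z^2)$ on $\mathbb R^2$, extended by zero at the origin and multiplied by a smooth compactly supported cutoff equal to one near the origin. Its pure second derivatives are bounded, while its mixed second derivative is unbounded.
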